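# On the Generic Bang-Bang Property in Time Optimal Control of the Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave equation is steered to rest in minimal time by a control which acts on a set $\omega$ and is bounded in $L^\infty(L^2(\omega))$. If $\omega$ is not dense, the bang-bang property and the equivalence with norm optimal control fail for some initial data. Such data are proved to be exceptional. For every $\omega$ of positive measure and every $T>0$, generic finite energy data with optimal time $T$ have a unique optimal control, which is bang-bang and norm optimal. Under null controllability this holds on an open and dense subset of the energy space. On this subset the two problems are equivalent, the optimal time is $C^1$, and the regularized optimal times converge with order one exactly when the data have one more derivative. For smooth data the dimension matters. For a string controlled on an off-centre interior interval, the bang-bang property fails on an open set. In strictly convex analytic domains of dimension at least two, it is generic in every Sobolev space beyond the controllability time, under an interior ball condition and a nondegeneracy condition on $\omega$.

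**Keywords.** Time optimal control, wave equation, bang-bang property, norm optimal control, genericity, regularization error.

## 1 Introduction

We study the time optimal control problem

$$
(P)\qquad\begin{cases}\min\ \tau\quad\text{subject to }\tau\ge0,\\ y_{tt}-\Delta y=\chi_\omega u\ \text{ in }(0,\tau)\times\Omega,\qquad y=0\ \text{ on }(0,\tau)\times\Gamma,\\ (y,y_t)(0)=y_0,\qquad (y,y_t)(\tau)=0,\\ \|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.e. }t\in(0,\tau).\end{cases}
$$

The set $\Omega\subset\mathbb R^n$ is bounded, open and connected with $C^2$ boundary $\Gamma$, the set $\omega\subset\Omega$ has positive measure, $\gamma>0$, and $y_0\in H_0^1(\Omega)\times L^2(\Omega)$. The optimal time is denoted by $\tau^*(y_0)$. A control is *bang-bang* if $\|u(t)\|_{L^2(\omega)}=\gamma$ almost everywhere. The *bang-bang property* means that all optimal controls are of this kind. The associated *norm optimal problem* fixes the time $T$ and asks for the smallest feasible bound $N_T(y_0)$.

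Kunisch and Wachsmuth derived an optimality system for $(P)$ by regularization [10] and built a numerical method on it [11]. Their result on strong convergence assumes that the limit control is bang-bang. Strict transversality is obtained under a bound on the regularized adjoint states, and the order of convergence is observed only numerically. They also single out the treatment of $(P)$ through the norm optimal problem, for $\omega\ne\Omega$, as an open challenge.

For $\omega=\Omega$ such questions go back to Fattorini [6] and Krabs [9]. For the heat equation the equivalence of the two problems is due to Wang and Zuazua [18]. The bang-bang theorems of Lohéac and Tucsnak [13] and of Wang and Zhang [17] assume that a nontrivial observation cannot vanish on a set of times of positive measure. Finite speed of propagation violates this assumption as soon as $\omega$ is not dense. For boundary control of a string, Gugat and Leugering [7] showed that bang-bang controls need not exist. For a bound in $L^2$ with respect to time, Lohéac and Zuazua [14] showed that the constraint is active above the controllability time and may be inactive below it.

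We prove that for $(P)$ the desired properties can fail (Proposition 3.1), but hold generically.

- For every $\omega$ and $T>0$, the optimal control is unique, bang-bang and norm optimal for a residual set of data with $\tau^*=T$ (Theorem 4.4). No geometric condition is needed.
- Under null controllability there is an open and dense set of data in the energy space on which, in addition, the two problems are equivalent, strict transversality holds, and $\tau^*$ is $C^1$ (Theorem 5.2). For such data with one more derivative, the regularized times of [10, 11] satisfy $\tau_\varepsilon=\tau^*-\kappa\varepsilon+o(\varepsilon)$ with an explicit $\kappa>0$ (Theorem 5.4).
- For a string controlled on an off-centre interior interval, the bang-bang property fails on a set that is open in the $H^2\times H^1$ topology (Theorem 6.1). For $n\ge2$, under null controllability and the geometric hypotheses (H3) and (H4), genericity persists in all Sobolev spaces beyond the controllability time (Theorem 6.4).

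Category methods have been used for other bang-bang questions, see [2], and [3] for generic linear perturbations of the cost. In our setting it is easy to see that a dense set of *adjoint states* produces bang-bang controls. This says little about *initial data*, because one exceptional adjoint state can be normal to an infinite dimensional face of the reachable set. Theorem 6.1 shows that such faces can fill an open set of smooth data. Our main step is to show that, in the energy norm, every face can be left at a very small cost. We shrink the set of times on which the control is undetermined by successive displacements of the data. These can be chosen orthogonal, and their squared lengths are small compared with the measure removed.

Section 2 fixes the notation, and Section 3 describes the exceptional data. Section 4 contains the density argument. Section 5 treats the null controllable case and the regularization, and Section 6 treats smooth data.

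## 2 Preliminaries

### 2.1 Abstract formulation

With the Dirichlet Laplacian we set $\mathbf Y^s=D((-\Delta)^{s/2})\times D((-\Delta)^{(s-1)/2})$. The energy space $H=\mathbf Y^1$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. In $L^2(\omega)$ we write $(\cdot,\cdot)$ and $|\cdot|_\omega$. Let

$$\mathbf A=\begin{pmatrix}0&I\\ \Delta&0\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}0\\ \chi_\omega\end{pmatrix},\qquad S(t)=e^{t\mathbf A}.$$

The group $S$ is unitary on $H$, $D(\mathbf A)=\mathbf Y^2$, and $\|y\|_{\mathbf Y^0}=\|\mathbf A^{-1}y\|$.

For $p\in H$ let $\varphi_p(t)$ be the second component of $S(t)p$. These functions are the adjoint states, that is, the free waves in $C(\mathbb R;L^2(\Omega))\cap C^1(\mathbb R;H^{-1}(\Omega))$. We put

$$C(t)p=\mathbf B^*S(t)p=\varphi_p(t)|_\omega,\qquad Z(p)=\{t\in\mathbb R:C(t)p=0\}.$$

Further, $e_p(t)=C(t)p/|C(t)p|_\omega$ for $t\notin Z(p)$, and $e_p=0$ on $Z(p)$. Note that $\|C(t)\|\le1$ and

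$$\varphi_p(t)=\sum_\lambda(a_\lambda\cos\lambda t+b_\lambda\sin\lambda t),\tag{2.1}$$

where $a_\lambda,b_\lambda$ lie in the eigenspace of $-\Delta$ for $\lambda^2$. Let $\mathcal P$ be the set of $p$ for which this sum is finite, one of its terms has the form $\phi\cos\lambda t$ with $\phi\neq0$, and $Z(p)=\emptyset$.

**Lemma 2.1.** *If $p\ne0$, then $Z(p)\neq\mathbb R$. The set $\mathcal P$ is dense in $H$.*

*Proof.* A nonzero finite sum of eigenfunctions is analytic in $\Omega$, so it cannot vanish on $\omega$. If $Z(p)=\mathbb R$, time averaging in (2.1) shows that all $a_\lambda,b_\lambda$ vanish on $\omega$. Hence $p=0$.

To a given finite sum add $\delta(\phi\cos\lambda t+\psi\cos(\mu t+\theta))$, where $\phi,\psi$ are eigenfunctions for two new frequencies. For all but countably many $\theta$ the two cosines have no common zero. The result then belongs to $\mathcal P$ for every $\delta\ne0$. □

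### 2.2 Reachable sets

For a bounded measurable $E\subset\mathbb R$ let $\mathcal U_E$ be the set of $v\in L^2(\mathbb R;L^2(\omega))$ with $|v(t)|_\omega\le\chi_E(t)$ a.e. Define

$$Lv=\int C(t)^*v(t)\,dt,\qquad R_E=L\,\mathcal U_E,\qquad h_E(p)=\int_E|C(t)p|_\omega\,dt.$$

The set $R_E$ is convex, symmetric and weakly compact, and $h_E$ is its support function. The subdifferential $\partial h_E(p)$ is the set of maximizers of $\langle\cdot,p\rangle$ on $R_E$. Thus, for $v\in\mathcal U_E$,

$$Lv\in\partial h_E(p)\iff v=e_p\ \text{ a.e. on }E\setminus Z(p).\tag{2.2}$$

For $E=[0,T]$ we use the index $T$. The control $u=-\gamma v$ steers $y_0$ to rest exactly when $y_0=\gamma Lv$. Therefore

$$\tau^*(y_0)=\min\{T:y_0\in\gamma R_T\},\qquad N_T(y_0)=\min\{c\ge0:y_0\in cR_T\},$$

where $\min\emptyset=\infty$. Pairing with $p$ gives a sufficient optimality condition:

$$y_0\in\gamma\,\partial h_T(p)\ \text{ and }\ h_t(p)<h_T(p)\text{ for all }t<T\quad\Longrightarrow\quad\tau^*(y_0)=T,\ \ N_T(y_0)=\gamma.\tag{2.3}$$

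We also have

$$0\le h_T(p)-h_t(p)\le(T-t)\|p\|\qquad(t\le T).\tag{2.4}$$

Hence $\bigcap_{t>T}R_t=R_T$, and every interior point of $R_T$ is interior to some $R_t$ with $t<T$. In particular

$$\Sigma_T:=\{y_0:\tau^*(y_0)=T\}\subset\gamma\operatorname{bd}R_T .$$

In Sections 5 and 6 we use the hypothesis

**(H1)** the equation is null controllable: $\|p\|^2\le c\int_0^T|C(t)p|_\omega^2\,dt$ on $H$ for some $T,c>0$.

Since $|C(t)p|_\omega\le\|p\|$, this means that some $h_T$ is an equivalent norm on $H$, or equivalently that some $R_T$ has interior points. The infimum $T_0$ of these $T$ is the *controllability time*. By the preceding remark $R_{T_0}$ has empty interior. For $T>T_0$, $N_T$ is the norm dual to $h_T$. If $h_T\ge c\|\cdot\|$, then $h_{kT}\ge kc\|\cdot\|$. So (H1) implies $N_T(y_0)\to0$ as $T\to\infty$, and $\tau^*$ is finite on $H$.

## 3 Singular arcs

Let $d$ be the distance in $\Omega$ defined by lengths of paths. We use two classical facts on free waves $\varphi$: finite speed of propagation, and the Holmgren–John theorem (see [8, Section 8.6]).

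**(F1)** If $\varphi(t_0)$ and $\partial_t\varphi(t_0)$ vanish on $\{d(x,x_0)<r\}$, then $\varphi=0$ on $\{d(x,x_0)+|t-t_0|<r\}$.

**(F2)** If $\varphi=0$ near $(a,b)\times\{x_0\}$, then $\varphi=0$ on $\{d(x,x_0)<\min(t-a,b-t)\}$.

**Proposition 3.1.** *Let $\Omega\setminus\bar\omega\ne\emptyset$ and $T>0$. Some $y_0\in\Sigma_T$ has an optimal control which vanishes on an interval. Moreover, for some $y_0\in\Sigma_T$ the function $\tau^*$ is discontinuous at $y_0$, and $N_t(y_0)=\gamma$ on a nondegenerate interval $[T,T']$.*

*Proof.* Choose $p$ with $0\ne\varphi_p(0)\in C_c^\infty(\Omega\setminus\bar\omega)$ and $\partial_t\varphi_p(0)=0$. By (F1), symmetry and Lemma 2.1, the component of $0$ in $Z(p)$ is an interval $[-b,b]$ with $0<b<\infty$.

Take $t_1\in(b,b+T)\setminus Z(p)$, $q=S(t_1-T)p$ and $y_0=\gamma L(\chi_{[0,T]}e_q)$. By (2.3) the control $-\gamma e_q$ is optimal, and it vanishes on a subinterval of $[0,T]$.

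For the second claim define $y_0$ in the same way with $q=S(-b-T)p$. Again (2.3) applies. Now $h_t(q)=h_T(q)$ for $T\le t\le T+2b$. Hence $N_t(y_0)=\gamma$ for these $t$, and $\tau^*(cy_0)>T+2b$ for every $c>1$. □

In contrast to the boundary control problem of [7], one can always select a bang-bang solution if $\omega$ has interior points.

**Proposition 3.2.** *If $\omega$ contains a ball and $0<\tau^*(y_0)<\infty$, then $(P)$ has a bang-bang solution.*

*Proof.* Let $T=\tau^*(y_0)$, and let $v$ be an extreme point of the weakly compact convex set $\{v\in\mathcal U_T:\gamma Lv=y_0\}$. Suppose that $|v|_\omega\le1-\delta$ on a set $E\subset[0,T]$ of positive measure. Let $g\ne0$ be smooth with compact support in the ball.

For small $a>0$ the function $g_a=\cos(a\sqrt{-\Delta})g$ is supported in $\omega$. Also there is a set $F$ of positive measure and diameter less than $a$ with $F,F\pm a\subset E$. Put $w=(\chi_{F+a}+\chi_{F-a})g-2\chi_Fg_a$. Since

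$$\varphi_p(t+a)+\varphi_p(t-a)=2\cos(a\sqrt{-\Delta})\varphi_p(t)$$

for all $p$, we have $Lw=0$. But $v\pm\eta w\in\mathcal U_T$ for small $\eta$, contradicting extremality. □

The following interior ball condition limits the zero sets that can occur.

**(H3)** $\omega=\{x\in\Omega:d(x,\omega_0)<r\}$ for some $\omega_0\subset\Omega$ and $r>0$.

We call $t\in Z(p)$ a *double zero* if $\partial_t\varphi_p(t)=0$ in $\omega$, and a *simple zero* otherwise.

**Proposition 3.3.** *Let (H3) hold. Up to a countable set, $Z(p)\cap[0,T]$ is a finite union $Z_T^*(p)$ of disjoint nondegenerate compact intervals, the singular arcs. If $\varphi_p$ vanishes on no nonempty open subset of $\mathbb R\times\Omega$, then $Z(p)\cap[0,T]$ consists of finitely many simple zeros.*

*Proof.* Testing with $C_c^\infty(\omega)$ shows that simple zeros are isolated in $Z(p)$. Let $t_1<t_2<t_1+2r$ be double zeros, and let $x_0\in\omega_0$. By (F1), $\varphi_p$ vanishes near $(t_1-r,t_2+r)\times\{x_0\}$. By (F2) it vanishes near $[t_1,t_2]\times\{d(x,x_0)<r\}$. Thus $[t_1,t_2]$ consists of double zeros. The components of the closed set of double zeros are therefore at least $2r$ apart. The last claim follows from (F1). □

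## 4 The generic bang-bang property

In this section $\omega$ is any set of positive measure, and (H1) is not assumed. For compact $E\subset\mathbb R$ let $V_E=\{q:h_E(q)=0\}$. This is a closed subspace orthogonal to $R_E$, and $h_E$ is invariant under translations by its elements. If $|E|>0$, then $V_E\ne H$ by Lemma 2.1.

The first lemma says that an observation with a kernel is also unstable modulo that kernel. Its proof adapts the idea from [1] of showing that the invisible solutions form an invariant space.

**Lemma 4.1.** *If $|E|>0$ and $V_E\ne\{0\}$, then $\inf\{h_E(q):q\in V_E^\perp,\ \|q\|=1\}=0$.*

*Proof.* Otherwise $h_E(q)\ge c\operatorname{dist}(q,V_E)$ on $H$ for some $c>0$. For small $|s|$ we have $|E\setminus(E+s)|<c$. Every $q\in V_{E+s}$ satisfies

$$c\operatorname{dist}(q,V_E)\le h_E(q)=h_{E\setminus(E+s)}(q)\le|E\setminus(E+s)|\operatorname{dist}(q,V_E),$$

and hence lies in $V_E$. Since $V_{E+s}=S(-s)V_E$, the space $V_E$ is invariant under the whole group. So $q\in V_E$ implies $h_{E+s}(q)=0$ for all $s$, and integration in $s$ gives $Z(q)=\mathbb R$. By Lemma 2.1, $V_E=\{0\}$, a contradiction. □

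**Lemma 4.2.** *Let $|E|>0$, $V_E\neq\{0\}$, $y\in R_E$ and $\eta>0$. There are $q\in H$ and $y'\in\partial h_E(q)$ such that*

$$|E\setminus Z(q)|>0,\qquad\|y'-y\|^2\le\eta\,|E\setminus Z(q)|.$$

*Proof.* The continuous convex function $\psi(q)=h_E(q)-\langle y,q\rangle$ is invariant under $V_E$, and

$$0\le\psi(q)\le2h_E(q)\le2\|q\|\,|E\setminus Z(q)|.\tag{4.1}$$

Given $\delta>0$, Lemma 4.1 provides a unit vector $q_0\in V_E^\perp$ with $\psi(q_0)\le\delta^2$. We apply Ekeland's principle [4] to $\sqrt\psi$ on $V_E^\perp$. It gives $q\in V_E^\perp$ with $\|q-q_0\|\le\frac12$ and

$$\sqrt{\psi(q')}\ge\sqrt{\psi(q)}-2\delta\|q'-q\|$$

for all $q'\in V_E^\perp$. By invariance this holds for all $q'\in H$. The inequality $a^2\ge b^2+2b(a-b)$ yields

$$\psi(q')\ge\psi(q)-4\delta\sqrt{\psi(q)}\,\|q'-q\|.$$

By the sum rule there is $\xi\in\partial\psi(q)$ with $\|\xi\|\le4\delta\sqrt{\psi(q)}$. Then $y'=y+\xi\in\partial h_E(q)$, and (4.1) gives $\|\xi\|^2\le48\delta^2|E\setminus Z(q)|$. This measure is positive because $0\neq q\in V_E^\perp$. Choose $48\delta^2\le\eta$. □

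If $|Z(p)\cap[0,T]|=0$, then $\partial h_T(p)$ consists of the single point $\nabla h_T(p)=L(\chi_{[0,T]}e_p)$.

**Theorem 4.3.** *For every $T>0$, the set $\nabla h_T(\mathcal P)$ is dense in $\operatorname{bd}R_T$ with respect to the energy norm.*

*Proof.* Projecting nearby exterior points onto $R_T$ shows that the points $y\in\partial h_T(p_0)$ with $p_0\ne0$ are dense in $\operatorname{bd}R_T$. Fix such $y$ and $p_0$, and let $\eta>0$.

*Step 1: cells.* Consider a compact set $E\subset Z(p_0)\cap[0,T]$ and a measurable function $e$ from $[0,T]\setminus E$ to the unit sphere of $L^2(\omega)$. Set

$$F=\{Lv:v\in\mathcal U_T,\ v=e\text{ on }[0,T]\setminus E\}.$$

This is a translate of $R_E$. We call $(E,e)$ a *cell* if every $v\in\mathcal U_T$ with $Lv\in F$ equals $e$ a.e. on $[0,T]\setminus E$. A cell $(E',e')$ *refines* $(E,e)$ if $E'\subset E$ and $e'$ extends $e$.

Every $q\in H$ defines a refinement, with $E'=E\cap Z(q)$ and $e'=e_q$ on $E\setminus Z(q)$. Indeed, by (2.2) this pair is a cell, and its set $F'$ consists of the maximizers of $\langle\cdot,q\rangle$ on $F$.

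We call a cell *admissible* if

$$\operatorname{dist}(y,F)^2\le\eta\,(T-|E|).\tag{4.2}$$

The cell $(Z(p_0)\cap[0,T],e_{p_0})$ is admissible, since its set $F$ contains $y$.

*Step 2: a minimal cell.* Starting with this cell, choose admissible cells $(E_k,e_k)$ recursively. The $(k+1)$-st refines the $k$-th, and $|E_{k+1}|$ is within $1/k$ of the infimum over all admissible refinements of the $k$-th.

Let $E=\bigcap E_k$, and let $e$ be the common extension of the $e_k$. This is a cell with $F=\bigcap F_k$. Any weak cluster point of the projections of $y$ onto the $F_k$ lies in $F$, so (4.2) passes to the limit. By construction, no admissible refinement of $(E,e)$ has smaller measure.

*Step 3: $|E|=0$.* Suppose that $|E|>0$, and let $\bar y$ be the projection of $y$ onto $F$. The point $\bar y$ maximizes $\langle\cdot,y-\bar y\rangle$ on $F$. Hence the refinement defined by $y-\bar y$ is admissible, and minimality gives $y-\bar y\in V_E$. Thus $y-\bar y$ is orthogonal to $F-\bar y$.

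Since $p_0\in V_E$, Lemma 4.2 applies after a translation. It gives a refinement with $|E'|<|E|$ and a point $y'\in F'$ with $\|y'-\bar y\|^2\le\eta(|E|-|E'|)$. Then

$$\|y-y'\|^2=\|y-\bar y\|^2+\|\bar y-y'\|^2\le\eta\,(T-|E'|),$$

which contradicts minimality.

*Step 4: approximation.* Now $F=\{\bar y\}$ with $\|y-\bar y\|^2\le\eta T$. The only $v\in\mathcal U_T$ with $Lv=\bar y$ is $e$, and $e$ is an extreme point of $\mathcal U_T$. Hence $\bar y$ is an extreme point of $R_T$.

Since $\mathcal P$ is dense, comparison of support functions shows that $R_T$ is the closed convex hull of $\nabla h_T(\mathcal P)$. By Milman's theorem [15, Theorem 3.25], its extreme points lie in the weak closure of this set. The weak topology of $R_T$ is metrizable, so $\nabla h_T(p_k)\rightharpoonup\bar y$ for some $p_k\in\mathcal P$.

Uniqueness of $e$ implies $e_{p_k}\rightharpoonup e$ in $L^2(0,T;L^2(\omega))$. All these functions have norm $\sqrt T$. The convergence is therefore strong, and $\nabla h_T(p_k)\to\bar y$. As $\eta$ was arbitrary, the proof is complete. □

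**Theorem 4.4.** *For every $T>0$, the set $\Sigma_T$ contains a dense $G_\delta$ subset of $\gamma\operatorname{bd}R_T$ on which $(P)$ has exactly one optimal control. This control is bang-bang, and it is the only norm optimal control for the time $T$.*

*Proof.* The sets $K_k=\{Lv:v\in\mathcal U_T,\ \int|v|_\omega^2\,dt\le T-1/k\}$ are weakly compact. By (2.2) they do not meet $\nabla h_T(\mathcal P)$. By Theorem 4.3, $G=\operatorname{bd}R_T\setminus\bigcup K_k$ is a dense $G_\delta$ subset of $\operatorname{bd}R_T$.

For $y_0\in\gamma G$, every feasible control on $(0,T)$ is bang-bang. A feasible control for a shorter time, extended by zero, would violate this. So would a control with a smaller bound, and so would the mean of two different feasible controls. □

## 5 Regular data and the regularized problems

Throughout this section (H1) holds. We call a pair $(T,p)$ with $T>T_0$ *regular* if

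- $Z(p)\cap[0,T]=\emptyset$, and
- the multiples of $p$ are the only $q$ with $C(t)q\in\mathbb R\,C(t)p$ for all $t\in[0,T]$.

The corresponding sets of data are

$$\mathcal R_T=\{c\nabla h_T(p):c>0,\ (T,p)\text{ regular}\},\qquad\mathcal R=\{\gamma\nabla h_T(p):T>T_0,\ (T,p)\text{ regular}\}.$$

**Lemma 5.1.** *If $T>T_0$ and $p\in\mathcal P$, then $(T,p)$ is regular.*

*Proof.* Let $M$ be the finite dimensional span of the functions $C(t)p$. For $0\le\delta<(T-T_0)/2$ put

$$W_\delta=\{q:C(t)q\in M\text{ for }\delta\le t\le T-\delta\}.$$

On $W_\delta$, the map $q\mapsto C(\cdot)q\in L^2(\delta,T-\delta;M)$ is Hilbert–Schmidt and bounded below. So $W_\delta$ has finite dimension. These spaces increase with $\delta$, and hence $W_\delta=W_{\delta'}$ for some $\delta<\delta'$. This space is invariant under $S(s)$ for $|s|\le\delta'-\delta$, and thus for all $s$. Its elements therefore have finite expansions (2.1).

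Now let $C(t)q=a(t)C(t)p$ on $[0,T]$. Then $q\in W_0$ has a finite expansion. By analyticity, $\varphi_q=a\varphi_p$ on $\mathbb R\times\Omega$, with $a(t)=(C(t)q,C(t)p)/|C(t)p|_\omega^2$. Projecting onto the term $\phi\cos\lambda t$ of $\varphi_p$ shows that $a(t)\cos\lambda t$ solves $f''+\lambda^2f=0$. It vanishes at the zeros of $\cos\lambda t$, so $a$ is constant. □

**Theorem 5.2.** *Let (H1) hold. The sets $\mathcal R$ and $\mathcal R_T$, $T>T_0$, are open and dense in $H$, and $\tau^*$ is continuously differentiable on $\mathcal R$. Let $y_0\in\mathcal R$, $T=\tau^*(y_0)$ and $p=\nabla\tau^*(y_0)$. Then:*

*(i) The only optimal control is $u^*=-\gamma e_p$. It is bang-bang and continuous on $[0,T]$.*

*(ii) $N_t(y_0)=\gamma$ holds if and only if $t=T$, and $u^*$ is the only norm optimal control for this time.*

*(iii) The strict transversality condition $1+\langle\mathbf Bu^*(T),S(T)p\rangle=0$ holds.*

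*Proof.* Density of $\mathcal R_T$ follows from Theorem 4.3 and Lemma 5.1 by scaling. The same two results show that the closure of $\mathcal R$ contains $\bigcup_{T>T_0}\Sigma_T=H\setminus\gamma R_{T_0}$. This set is dense, because $R_{T_0}$ has empty interior.

Let $(T,p)$ be regular, and put $m(t)=|C(t)p|_\omega$. Near $(T,p)$ the map $\Psi(T',p')=\gamma\nabla h_{T'}(p')$ is $C^1$. Its partial derivatives at $(T,p)$ are $\gamma C(T)^*e_p(T)$ and $\gamma Q$, where

$$\langle Qq,q\rangle=\int_0^T\frac{|C(t)q|_\omega^2}{m(t)}\,dt-\int_0^T\frac{\langle q,C(t)^*e_p(t)\rangle^2}{m(t)}\,dt.$$

The first term is coercive, and the second defines a trace class operator. Moreover $Q\ge0$, and regularity means that $\ker Q=\mathbb Rp$. Hence $Q$ is a coercive isomorphism of $p^\perp$. Coercivity on $p^\perp$ persists for nearby pairs, so these are regular too.

The map $p'\mapsto h_T(p')\nabla h_T(p')$ has derivative $h_T(p)Q+\nabla h_T(p)\otimes\nabla h_T(p)$ at $p$. This operator is injective and Fredholm of index zero. Thus $\mathcal R_T$ is open.

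Since $\langle C(T)^*e_p(T),p\rangle=m(T)>0$, the restriction of $\Psi$ to $\mathbb R\times\{\|p'\|=\|p\|\}$ is a local $C^1$ diffeomorphism. By (2.3), $\tau^*(\Psi(T',p'))=T'$. Hence $\mathcal R$ is open, and $\tau^*$ is $C^1$ on it.

Pairing the derivative of $\Psi$ with $p$ gives $\nabla\tau^*(y_0)=p/(\gamma m(T))$ at $y_0=\Psi(T,p)$. We rescale $p$ so that $\gamma m(T)=1$, which is (iii). Claim (i) follows from (2.2).

For (ii), we have $N_T(y_0)=\gamma$ and $N_t(y_0)>\gamma$ for $t<T$. If $t>T$, continuity gives $\tau^*(cy_0)<t$ for some $c>1$, and so $N_t(y_0)\le\gamma/c$. □

For generic data the equivalence holds for all control bounds at once, as it does for the heat equation [18].

**Corollary 5.3.** *Let (H1) hold. For $y_0$ in a dense $G_\delta$ subset of $H$, the map $T\mapsto N_T(y_0)$ is a decreasing homeomorphism of $(T_0,\infty)$ onto $(0,\infty)$. Its inverse assigns to each $\gamma$ the optimal time of $(P)$, and the two problems have the same optimal controls.*

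*Proof.* Let $y_0$ belong to $\mathcal R_T$ for all rational $T>T_0$, and to none of the nowhere dense closed sets $kR_{T_0}$, $k\in\mathbb N$. The map is nonincreasing, tends to zero at infinity, and is continuous by (2.4). By (2.3), $N_t(y_0)>N_T(y_0)$ whenever $t<T$ and $T$ is rational. So it is strictly decreasing. If it were bounded by $k$, then $y_0\in k\bigcap_{t>T_0}R_t=kR_{T_0}$, which is excluded. □

In the original time variable, the regularized problem of [10, 11] reads

$$(P_\varepsilon)\qquad\min\ \tau+\frac\varepsilon2\int_0^\tau|u|_\omega^2\,dt+\frac1{2\varepsilon}\|\mathbf y(\tau)\|_{\mathbf Y^0}^2\quad\text{subject to }\tau\ge0,\ u\in\gamma\,\mathcal U_\tau,$$

where $\mathbf y(\tau)=S(\tau)(y_0+Lu)$. The sensitivity analysis in [11] uses the hypothesis

**(H2)** $y_0\in\mathbf Y^2$.

On $\mathcal R$ this is exactly the condition for convergence of first order.

**Theorem 5.4.** *Let (H1) hold, let $y_0\in\mathcal R$, and put $T=\tau^*(y_0)$ and $p=\nabla\tau^*(y_0)$. Let $(\tau_\varepsilon,u_\varepsilon)$ be global solutions of $(P_\varepsilon)$, and let $\rho_\varepsilon=\|\mathbf y_\varepsilon(\tau_\varepsilon)\|_{\mathbf Y^0}$. If (H2) holds, then $p\in\mathbf Y^2$ and*

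$$\tau_\varepsilon=T-\varepsilon\|\mathbf Ap\|^2+o(\varepsilon),\qquad\rho_\varepsilon=\varepsilon\|\mathbf Ap\|+o(\varepsilon).$$

*If (H2) fails, then $(T-\tau_\varepsilon)/\varepsilon\to\infty$.*

*Proof.* We first use difference quotients in time, as in [5] for linear control operators. A change of variables gives

$$\Psi(T,S(s)p)=\gamma S(s)\int_s^{T+s}C(t)^*e_p(t)\,dt=S(s)y_0+O(|s|).$$

The map $\Psi(T,\cdot)$ is bi-Lipschitz on the sphere near $p$. So $S(s)p-p=O(|s|)$ holds if and only if $S(s)y_0-y_0=O(|s|)$. That is, $p\in D(\mathbf A)$ if and only if (H2) holds.

Comparison with $u^*$ shows that $\limsup\tau_\varepsilon\le T$ and $\rho_\varepsilon\to0$. Every weak cluster point of $(\tau_\varepsilon,u_\varepsilon)$ therefore solves $(P)$. Hence $\tau_\varepsilon\to T$ and $u_\varepsilon\rightharpoonup u^*$. Since $u^*$ is bang-bang, $\int|u_\varepsilon|_\omega^2\,dt\to\gamma^2T$.

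Given $w\in H$, apply to $y_0$ the time optimal control of $y_0-\varepsilon w$. Its duration is $T-\varepsilon\langle p,w\rangle+o(\varepsilon)$, and its terminal residual is $\varepsilon\|\mathbf A^{-1}w\|$. Put $a_\varepsilon=(T-\tau_\varepsilon)/\varepsilon$ and $b_\varepsilon=\rho_\varepsilon/\varepsilon$. Comparing costs, we obtain

$$\liminf_{\varepsilon\to0}\big(a_\varepsilon-\tfrac12b_\varepsilon^2\big)\ge\sup_{w\in H}\big(\langle p,w\rangle-\tfrac12\|\mathbf A^{-1}w\|^2\big).\tag{5.1}$$

If $p\notin D(\mathbf A)$, the supremum is infinite, which proves the last claim.

Otherwise the supremum equals $\frac12\|\mathbf Ap\|^2>0$. Using $\gamma m(T)=1$, we find

$$\rho_\varepsilon\|\mathbf Ap\|\ge\langle y_0+Lu_\varepsilon,p\rangle\ge\gamma\big(h_T(p)-h_{\tau_\varepsilon}(p)\big)=(1+o(1))(T-\tau_\varepsilon).$$

Thus $a_\varepsilon\le(1+o(1))\|\mathbf Ap\|b_\varepsilon$. Inserting this into (5.1) shows first that $b_\varepsilon$ is bounded, and then that $(b_\varepsilon-\|\mathbf Ap\|)^2\to0$. The two bounds on $a_\varepsilon$ now give $a_\varepsilon\to\|\mathbf Ap\|^2$. □

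**Remark 5.5.** Order one is what the first two experiments of [11] show. The third has an optimal time below the controllability time and converges more slowly. For $0<T\le T_0$, generic data in $\Sigma_T$ violate any prescribed rate $\mu(\varepsilon)\to0$. Indeed, in this range $R_T=\operatorname{bd}R_T$. Consider the data in $\gamma R_T$ for which the value of $(P_\varepsilon)$ is less than $T-\mu(\varepsilon)$ for some $\varepsilon<1/k$. They form a relatively open set, which contains the dense set $\bigcup_{t<T}\gamma R_t$. Intersecting over $k$ gives the claim.

## 6 Smooth initial data

### 6.1 Stable failure in one dimension

**Theorem 6.1.** *Let $\Omega=(0,1)$ and $\omega=(\alpha,\beta)$, with $0<\alpha<\beta<1$ and $\alpha+\beta\ne1$. There is a nonempty open subset of $\mathbf Y^2$ on which $\tau^*>T_0$ and $(P)$ has infinitely many solutions, some of which are not bang-bang.*

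*Proof.* By scaling and reflection we may assume $\gamma=1$ and $\alpha+\beta>1$. Extend functions on $\Omega$ as odd functions on $\mathbb T=\mathbb R/2\mathbb Z$. Identify a state $(y_1,y_2)$ with its d'Alembert profile $f=(y_1'+y_2)/\sqrt2$. Then $H$ and $\mathbf Y^2$ become the functions of mean zero in $L^2(\mathbb T)$ and $H^1(\mathbb T)$, and

$$S(t)f=f(\cdot+t),\qquad(Lv)(s)=\frac1{\sqrt2}\int v(t,s-t)\,dt.\tag{6.1}$$

So for $x\in\omega$, the value $v(t,x)$ contributes at $s=t+x$ and, with opposite sign, at $s=t-x$. Fourier series show that (H1) holds with $T_0\le2$.

Fix $\ell>0$ with $8\ell<\min(\alpha,1-\beta,\beta-\alpha,\alpha+\beta-1)$, and let $0<\delta<\sqrt{\ell/2}$. Consider the $f\in\mathbf Y^2$ with $5<\|f\|<7$ for which there is an interval $J=[a,b]\subset(-\delta^2,\delta^2)$ such that

$$f(a)=f(b)=0,\qquad\|f'\|_{L^2(\mathbb T\setminus J)}<\delta.\tag{6.2}$$

This set has interior points in $\mathbf Y^2$. To see this, take a positive bump of $L^2$ norm $6$ on $(-\eta,\eta)$. Its integral is $O(\sqrt\eta)$. Continue it by a negative function of $H^1$ norm $O(\sqrt\eta)$ so that the mean is zero. For small $\eta$ we obtain (6.2), and the two sign changes survive small $H^1$ perturbations.

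For $f$ in this set, $T=\tau^*(f)$ is at least $5$, and is bounded above independently of $\delta$. Below, $c$ denotes constants independent of $\delta$ and $f$. Put $J'=[a-2\ell,b+2\ell]$. By the choice of $\ell$, the sets $J'\pm2\omega$ do not meet $J'$ in $\mathbb T$. Take $v\in\mathcal U_T$ with $Lv=f$. We rebuild $v$ in three steps.

*Step 1: the interval $J$.* Let $v_1=v$ where $t+x\in J$ or $t-x\in J$ modulo $2$, and let $v_1=0$ elsewhere. Then $Lv_1=f$ on $J$. Moreover $v_1$ vanishes during the time interval $I=[2+b-\alpha,2+a+\alpha]\subset[0,T]$.

For $s\notin J$, only times with $2t-s\in J$ contribute to $(Lv_1)(s)$. They have measure at most $c\delta^2$, and they contribute only if $s\in J\pm2\omega$. Hence $Lv_1=0$ on $J'\setminus J$, and the Cauchy–Schwarz inequality gives $\|Lv_1\|_{L^2(\mathbb T\setminus J)}\le c\delta$.

*Step 2: the edges.* For $t=2+b-\alpha+\sigma$ with $0<\sigma<2\ell$, write $\xi=\sigma+x-\alpha$. Set

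$$v_2(t,x)=2\sqrt2\,\frac{f(b+\xi)}{\xi}\quad\text{if }\sigma<\xi<\min(2\sigma,2\ell),$$

and $v_2(t,x)=0$ otherwise. By (6.2), $|f(b+\xi)|\le\delta\sqrt\xi$. Therefore $|v_2(t)|_\omega^2\le8\delta^2\log2$.

At $s=b+\xi$ the times $\xi/2<\sigma<\xi$ contribute, and together they produce exactly $f(b+\xi)$. The contributions at $t-x$ lie in $J'-2\omega$. For $t=2+a+\alpha-\sigma$ we use the same formula with $-f(a-\xi)$ in place of $f(b+\xi)$.

Then $v_2$ is supported in $I$. The remainder $g=f-Lv_1-Lv_2$ has mean zero, vanishes on $J'\supset[-\ell,\ell]$, and satisfies $\|g\|\le c\delta$.

*Step 3: the remainder.* Let $I_0=\{|t-2|<\alpha-\ell/2\}\subset I$. Every point of the arc $[\ell,2-\ell]$ has the form $t\pm x$ modulo $2$ with $(t,x)\in I_0\times\omega$. Suppose that $g_j$ has mean zero and is supported near such a point. Consider the control $g_j(t\pm x)\theta(t\mp x)$ on a small characteristic rectangle in $I_0\times\omega$, where $\theta$ is a fixed bump function with $\int\theta=\pm2\sqrt2$. By (6.1), $L$ maps it to $g_j$. Its $L^2(\omega)$ norm is at most $c\|g_j\|$ at every time.

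Cover the arc by a finite chain of such neighbourhoods. Using a partition of unity, and passing the mean values along the overlaps, we write $g=\sum g_j$ with $g_j$ as above and $\|g_j\|\le c\|g\|$. Hence $g=Lv_3$, with $v_3$ supported in $I_0$ and $|v_3(t)|_\omega\le c\delta$.

For small $\delta$, the control $-(v_1+v_2+v_3)$ is optimal and has norm at most $1/2$ on $I$. Proposition 3.2 gives a second optimal control, and convexity gives infinitely many. □

### 6.2 Genericity in higher dimensions

Let $n\ge2$, and let $\Omega$ be convex with real analytic boundary and positive principal curvatures. A *ray* is a unit speed billiard trajectory $x:\mathbb R\to\bar\Omega$ through interior points. Its reflections are transversal and do not accumulate. We identify a ray with its graph in $\mathbb R\times\bar\Omega$.

A ray *leaves $\omega$ normally* at time $a$ if $d(x(t),\omega)=t-a$ on some interval $[a,a+\eta]$. It *enters $\omega$ normally* at time $b$ if $d(x(t),\omega)=b-t$ on some interval $[b-\eta,b]$. Let $\mathcal L$ be the set of initial conditions $(x(0),\dot x(0+))$ of rays that leave $\omega$ normally at time $0$ and enter it normally at some time. We assume:

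**(H4)** $n\ge2$, $\Omega$ is as above, and $\mathcal H^{n-1}(\mathcal L)=0$.

For smooth $\partial\omega$ this says that almost no normal ray of $\partial\omega$ is normal to it a second time with the opposite orientation. Proposition 6.5 gives examples.

We use the following known results. Call a wave *singular along a ray* at a time $t$ with $x(t)\in\Omega$ if its wave front set contains $(t,x(t);1,-\dot x(t))$.

**(F3)** Consider a solution of the Dirichlet wave equation and a ray that avoids the closed support of the source. If the solution is singular along the ray at one such time, then it is so at all of them [8, Section 24.2]. For free waves the same holds for the analytic wave front set [16].

**(F4)** If a ball in the complement of the support of a distribution touches the support at $z$, then its normals at $z$ belong to the analytic wave front set. For a free wave this set consists of characteristic covectors [8, Theorems 8.5.6 and 8.6.1].

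For $(t_0,x_0)\in\mathbb R\times\Omega$ we introduce the test states

$$w=S(-t_0)(0,g),\qquad g(x)=\chi(x)|x-x_0|^{2k+1},\tag{6.3}$$

where $\chi\in C_c^\infty(\Omega)$ equals one near $x_0$. For large $k$ they belong to any given $\mathbf Y^s$, and $\langle w,q\rangle=\int_\Omega g\,\varphi_q(t_0)\,dx$.

**Lemma 6.2.** *Let $w$ be as in (6.3). If $w=Lv$, with $v$ bounded and supported in a compact set $E\subset\mathbb R$, then every ray through $(t_0,x_0)$ meets $E\times\bar\omega$. In particular, under (H1) every ray meets $\mathbb R\times\bar\omega$.*

*Proof.* The wave front set of $g$ is the full fibre over $x_0$. So the free wave $S(t)w$ is singular along every ray through $(t_0,x_0)$. The solution with control $-v$ equals this wave at early times and vanishes at late times. Now apply (F3). Under (H1), every $w$ has the required form. □

The dimension enters in the next lemma.

**Lemma 6.3.** *Let (H1), (H3) and (H4) hold. Let $p\ne0$, and suppose that $D=(\mathbb R\times\Omega)\setminus\operatorname{supp}\varphi_p$ is nonempty. Then some ray meets $D$ and avoids $Z^*_T(p)\times\bar\omega$.*

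*Proof.* Write $Z^*=Z_T^*(p)$, which we may assume nonempty. For each singular arc $[a,b]$, (F2) shows that $D$ contains $\{d(x,\omega)<\min(t-a,b-t)\}$. Since rays have unit speed, we obtain:

(∗) A ray that avoids $D$ can meet $Z^*\times\bar\omega$ only by leaving $\omega$ normally at a left endpoint of an arc, or by entering it normally at a right endpoint.

*Step 1: some ray avoids $Z^*\times\bar\omega$.* Let $\zeta$ range over the points of $D$ near a fixed point of $\operatorname{bd}D\cap(\mathbb R\times\Omega)$. They form a nonempty open subset of $\mathbb R^{n+1}$. Apply (F4) at a point of $\operatorname{supp}\varphi_p$ nearest to $\zeta$. We obtain

$$\zeta=(t,x(t))+\sigma\,(1,-\dot x(t))\tag{6.4}$$

for some $t,\sigma\in\mathbb R$ and a ray along which $\varphi_p$ is analytically singular. By (F3) this ray avoids $D$.

Suppose that it has contacts of both kinds in (∗). Then $(x(a),\dot x(a+))\in\mathcal L$ for one of the finitely many left endpoints $a$. The billiard flow is locally Lipschitz away from the reflection times. So all such points (6.4) lie in countably many Lipschitz images of subsets of $\mathcal L\times\mathbb R^2$, and by (H4) they form a null set in $\mathbb R^{n+1}$.

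Hence some ray avoids $D$ and has contacts of at most one kind. If it only leaves, then $x(\cdot+s)$ avoids $Z^*\times\bar\omega$ for small $s>0$. If it only enters, take small $s<0$.

*Step 2: such a ray can be moved into $D$.* The rays avoiding $Z^*\times\bar\omega$ form an open set, which is nonempty by Step 1.

The rays that leave or enter $\omega$ normally at some time form a null set. Indeed, consider open segments along which $d(\cdot,\omega)$ changes at unit rate. Two of them cannot cross at a nonzero angle, since $d(\cdot,\omega)$ is 1-Lipschitz. Each point thus carries at most two such directions, and these form a null subset of $\Omega\times S^{n-1}$ because $n\ge2$. Every ray in question visits this subset at a rational time, and the billiard flow preserves measure.

Choose a ray $x$ that avoids $Z^*\times\bar\omega$ and is nowhere normal. The shifts $s$ for which $x(\cdot+s)$ meets $Z^*\times\bar\omega$ form a closed set. It omits $0$, and it is nonempty by Lemma 6.2. Let $s_0$ be one of its boundary points. By (∗), $x(\cdot+s_0)$ meets $D$. So do all nearby shifts, and some of them avoid $Z^*\times\bar\omega$. □

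**Theorem 6.4.** *Let (H1), (H3) and (H4) hold, and let $s\ge1$. Then $\mathcal R\cap\mathbf Y^s$ is open and dense in $\{y_0\in\mathbf Y^s:\tau^*(y_0)>T_0\}$ with respect to the norm of $\mathbf Y^s$.*

*Proof.* Openness follows from Theorem 5.2. Put $X=\mathbf Y^s$ and fix $T>T_0$. It suffices to show that $\mathcal R_T\cap X$ is dense in $X$, because approximations of $y_0\in\Sigma_T$ can then be rescaled to have $N_T=\gamma$.

Let $\Phi=\frac12N_T^2$. We call $p\in\partial\Phi(y)$ a *multiplier* of $y$. This is equivalent to $y\in h_T(p)\partial h_T(p)$, and also to $\langle y,p\rangle=N_T(y)^2=h_T(p)^2$.

*Step 1: generic multipliers have full support.* For a ball $O\subset\mathbb R\times\Omega$ with rational centre and radius, let $F_O$ be the set of $y\in X$ having a multiplier $p$ with $\varphi_p=0$ on $O$. Multipliers are locally bounded, so $F_O$ is closed by weak compactness. Fix $q_0$ with $\varphi_{q_0}=\phi\sin\lambda(t-T/2)$ for an eigenfunction $\phi$. By Baire's theorem, the $y$ satisfying

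$$y\notin\bigcup_O\operatorname{bd}_XF_O,\qquad\langle y,q_0\rangle\ne0$$

are dense in $X$. Fix such a $y$ and a multiplier $p$.

Suppose that the set $D$ of Lemma 6.3 is nonempty. Take the ray given there, a point $(t_0,x_0)\in D$ on it, and a ball with $(t_0,x_0)\in O\subset D$. Then $y$ is an interior point of $F_O$. Let $w\in X$ be a small nonzero multiple of a state (6.3) with $\{t_0\}\times\operatorname{supp}\chi\subset O$.

The point $y+w$ has a multiplier $p'$ whose wave vanishes on $O$. So $\langle w,p\rangle=\langle w,p'\rangle=0$, and

$$N_T(y+w)^2=\langle y,p'\rangle\le N_T(y)N_T(y+w),\qquad\langle y+w,p\rangle=N_T(y)^2.$$

Therefore both $y$ and $y+w$ lie in $N_T(y)\partial h_T(p)$. By (2.2) and Proposition 3.3, $w=Lv$ with $v$ bounded and supported in $Z_T^*(p)$. This contradicts Lemma 6.2.

Hence $D=\emptyset$. By Proposition 3.3, $Z(p)\cap[0,T]$ consists of finitely many simple zeros $t_i$.

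*Step 2: perturbing the multiplier.* Each $C(t_i)$ maps $H$ onto $L^2(\omega)$, and $H$ is not a finite union of proper subspaces. So there is $r\in H$ such that $\varphi_r(t_i)$ and $\partial_t\varphi_p(t_i)$ are linearly independent on $\omega$ for every $i$.

The convex function $G(z)=\Phi(z)-\Phi(y)-\langle p,z-y\rangle$ is nonnegative. It vanishes only at $y$, since $\partial h_T(p)$ is a single point. For $\eta>0$ let $y_\eta$ minimize

$$\eta^{-1}G(z)+\tfrac12\|z-y\|_X^2-\langle r,z-y\rangle\qquad\text{over }z\in X.$$

The minimum is at most zero. Hence $y_\eta$ is bounded and $G(y_\eta)\to0$ as $\eta\to0$, so that $y_\eta\rightharpoonup y$ in $X$. It follows that $\frac12\|y_\eta-y\|_X^2\le\langle r,y_\eta-y\rangle\to0$.

As $\Phi$ is continuous on $H$, the optimality condition provides a multiplier $p_\eta$ of $y_\eta$ with

$$\langle p_\eta-p-\eta r,z\rangle=-\eta\langle y_\eta-y,z\rangle_X\qquad(z\in X).$$

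For $g\in C_c^\infty(\omega)$ the states $z=C(t)^*g$ are bounded in $X$. So, uniformly in $t$,

$$(C(t)p_\eta,g)=(C(t)p,g)+\eta\,(C(t)r,g)+o(\eta).\tag{6.5}$$

Suppose that $C(t_\eta)p_\eta=0$ with $t_\eta\in[0,T]$ along a sequence $\eta\to0$. By (6.5), a subsequence of $t_\eta$ tends to some $t_i$. Choose test functions $g_1,g_2$ dual to the pair $\partial_t\varphi_p(t_i),\varphi_r(t_i)$. With $g_1$, (6.5) gives $t_\eta-t_i=O(\eta)$. With $g_2$ it then gives $\eta+o(\eta)=0$, which is impossible. Thus $Z(p_\eta)\cap[0,T]=\emptyset$ for small $\eta$.

*Step 3: regularity.* Let $\varphi_q=a(t)\varphi_{p_\eta}$ on $[0,T]\times\omega$. Testing with $C_c^\infty(\omega)$ shows that $a$ is smooth, and the wave equation gives

$$a''\varphi_{p_\eta}+2a'\partial_t\varphi_{p_\eta}=0\quad\text{in }\omega.$$

Locally in time this yields a linear differential equation for $a'$. So $a'$ vanishes either identically or nowhere.

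In the second case $|a'|^{1/2}\varphi_{p_\eta}$ is independent of $t$ on $\omega$, and $e_{p_\eta}$ is constant on $[0,T]$. Since $\int_0^T\varphi_{q_0}\,dt=0$, this implies $\langle y_\eta,q_0\rangle=0$, which is false for small $\eta$. Hence $a$ is constant, and $q=ap_\eta$ because $T>T_0$. We conclude that $y_\eta\in\mathcal R_T$. □

The hypotheses on $\omega$ hold trivially for $\omega=\Omega$. They also hold for many proper subsets of each domain considered here.

**Proposition 6.5.** *Let $n\ge2$, and let $\Omega$ be convex with real analytic boundary and positive principal curvatures. For almost every closed solid ellipsoid $K\subset\Omega$, the set $\omega=\Omega\setminus K$ satisfies (H1), (H3) and (H4).*

*Proof.* Control from a neighbourhood of $\Gamma$ gives (H1), see [12, Chapter VII]. For (H3) take $0<r<\operatorname{dist}(K,\Gamma)$ and $\omega_0=\{x\in\Omega:d(x,K)\ge r\}$.

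Let $\Lambda(K,v)$ be the oriented line of direction $v$ that enters $K$ orthogonally. Let $\Theta$ be the billiard map on oriented lines meeting $\Omega$. Both maps are analytic. For fixed $k\in\mathbb Z$, the condition that $\Theta^k\Lambda(K,v)$ exits $K$ orthogonally is an analytic equation on the connected manifold of pairs $(K,v)$.

This equation does not hold identically. Take a line $\Lambda$ so nearly tangent to $\Gamma$ that $\Theta^k\Lambda$ is not its reverse. If $\Theta^k\Lambda\ne\Lambda$, let $K$ be a small ball centred on $\Lambda$ and missed by $\Theta^k\Lambda$. Otherwise let $K$ be an ellipsoid which $\Lambda$ enters orthogonally and exits obliquely.

The solutions therefore form a null set for each $k$, and Fubini's theorem gives (H4). □

## 7 Concluding remarks

Unique continuation from sets of positive measure in time is false for the wave equation with a non-dense control region. Nevertheless, its usual consequences for time optimal control hold for generic data of finite energy. Section 4 uses only a unitary group, a bounded control operator and Lemma 2.1, so the argument is available for other conservative systems.

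Several questions remain open. We considered the rest state as target, and genericity in the topological sense only. We do not know whether (H4) can be dropped for $n\ge2$; it excludes, for instance, boundary layers of constant width. For the string, the behaviour in $\mathbf Y^s$ with $1<s<2$ is not determined here.

## References

[1] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30:1024–1065, 1992.

[2] A. Bressan and B. Piccoli. A Baire category approach to the bang-bang property. *J. Differential Equations*, 116:318–337, 1995.

[3] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418, 2023.

[4] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[5] S. Ervedoza and E. Zuazua. A systematic method for building smooth controls for smooth data. *Discrete Contin. Dyn. Syst. Ser. B*, 14:1375–1401, 2010.

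[6] H. O. Fattorini. The time optimal problem for distributed control of systems described by the wave equation. In *Control theory of systems governed by partial differential equations*, pages 151–175. Academic Press, New York, 1977.

[7] M. Gugat and G. Leugering. $L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle. *ESAIM Control Optim. Calc. Var.*, 14:254–283, 2008.

[8] L. Hörmander. *The analysis of linear partial differential operators*, volumes I and III. Springer, Berlin, 1983 and 1985.

[9] W. Krabs. On time-minimal distributed control of vibrating systems governed by an abstract wave equation. *Appl. Math. Optim.*, 13:137–149, 1985.

[10] K. Kunisch and D. Wachsmuth. On time optimal control of the wave equation, its regularization and optimality system. *ESAIM Control Optim. Calc. Var.*, 19:317–336, 2013.

[11] K. Kunisch and D. Wachsmuth. On time optimal control of the wave equation and its numerical realization as parametric optimization problem. *SIAM J. Control Optim.*, 51:1232–1262, 2013. Also SFB-Report 2012-013.

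[12] J.-L. Lions. *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, tome 1. Masson, Paris, 1988.

[13] J. Lohéac and M. Tucsnak. Maximum principle and bang-bang property of time optimal controls for Schrödinger-type systems. *SIAM J. Control Optim.*, 51:4016–4038, 2013.

[14] J. Lohéac and E. Zuazua. Norm saturating property of time optimal controls for wave-type equations. *IFAC-PapersOnLine*, 49:37–42, 2016.

[15] W. Rudin. *Functional analysis*, second edition. McGraw-Hill, New York, 1991.

[16] J. Sjöstrand. Propagation of analytic singularities for second order Dirichlet problems. *Comm. Partial Differential Equations*, 5:41–94, 1980.

[17] G. Wang and Y. Zhang. Decompositions and bang-bang properties. *Math. Control Relat. Fields*, 7:73–170, 2017.

[18] G. Wang and E. Zuazua. On the equivalence of minimal time and minimal norm controls for internally controlled heat equations. *SIAM J. Control Optim.*, 50:2938–2958, 2012.
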